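# The Price of Regression in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax algorithms such as SBEED learn an $\epsilon V_{\max}$-optimal policy from $\tilde O(CH^2\ln|\mathcal F|/\epsilon^2)$ transitions, where $H$ is the horizon, $C$ is an occupancy-based concentrability coefficient and $\mathcal F$ is a Bellman-complete class. Fitted algorithms need only least-squares regression but have weaker guarantees, and Touati and Vincent (2020) asked whether regularization can improve them. We determine how far any such improvement can go: the sample complexity of batch reinforcement learning through a regression oracle is $\tilde\Theta(CH^3\ln|\mathcal F|/\epsilon^2)$. The upper bound is attained by taking a soft maximum of the iterates of fitted Q-iteration, and it improves the classical $H^4$ guarantee for stationary policies. The lower bound covers regularized and unregularized algorithms, and allows unlimited computation and exponentially many exact regressions. Thus the standard batch setting has a gap of one factor of the horizon between statistical and oracle complexity. We also show that the optimal amplification of the inherent Bellman error, over all algorithms, is $\tilde\Theta(\sqrt C H^{3/2})$.

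## 1 Introduction

Most practical algorithms for batch reinforcement learning (RL) reduce the problem to supervised learning. They build targets from the current estimate, fit a function by least squares, and repeat. Fitted Q-iteration (FQI), fitted policy iteration and their regularized variants all have this form. For a stationary output policy, the classical analysis multiplies the regression error by $H^2$, where $H=1/(1-\gamma)$ (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

A second family of algorithms minimizes an estimate of the Bellman residual by solving a minimax problem (Antos et al., 2008; Dai et al., 2018). Xie and Jiang (2020) showed that one of them, MSBO, multiplies errors by only $H$. Their coverage requirement involves only discounted occupancy measures. Touati and Vincent (2020) proved the same for the entropy-regularized algorithm SBEED. They saw no gain from regularization there, and asked whether it could improve the fitted algorithms.

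This raises a question about regression itself: can any use of least squares match the minimax guarantee? In this work we show that it cannot, and we find the best guarantee that regression can give. The table lists the number of transitions in units of $C\ln|\mathcal F|/\epsilon^2$, up to logarithms.

| Method | Transitions |
|---|---|
| Classical guarantee for FQI | $H^4$ |
| FQI with softmax aggregation (Theorem 1) | $H^3$ |
| Lower bound for every regression learner (Theorem 2) | $H^3$ |
| SBEED and MSBO | $H^2$ |

The lower bound is the main result. To our knowledge, it is the first separation between regression-based and unrestricted learning in batch RL under realizability, Bellman completeness and all-policy concentrability.

## 2 Preliminaries and Setting

### 2.1 Markov Decision Processes

An MDP $(\mathcal S,\mathcal A,\gamma,P,R,d_0)$ has finite state and action spaces and rewards in $[0,R_{\max}]$. We write $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. The expected discounted return of a policy $\pi$ is $J(\pi)$, and its maximum is $J^\star$. The law of $(s_t,a_t)$ under $\pi$ is $d^\pi_t$, and the occupancy measure is $d^\pi=(1-\gamma)\sum_t\gamma^td^\pi_t$.

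**Entropy regularized MDP.** For a temperature $\lambda\ge0$, let $J_\lambda(\pi)$ be the return with rewards $R(s,a)-\lambda\ln\pi(a\mid s)$. Then $0\le J_\lambda(\pi)-J(\pi)\le\lambda H\ln|\mathcal A|$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, define
$$V_f(s)=\lambda\ln\sum_ae^{f(s,a)/\lambda},\qquad \pi_f(a\mid s)=e^{(f(s,a)-V_f(s))/\lambda},\qquad \mathcal Tf=R+\gamma PV_f .$$
At $\lambda=0$, every soft maximum in this paper is a maximum and $\pi_f$ is greedy. Let $V_{\lambda,\max}=H(R_{\max}+\lambda\ln|\mathcal A|)$.

### 2.2 Batch Reinforcement Learning

The dataset $\mathcal D$ consists of $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. We write $\|f\|_{2,\mu}^2=\mathbb E_\mu f^2$. The function class is a finite ordered set $\mathcal F\subset[0,V_{\lambda,\max}]^{\mathcal S\times\mathcal A}$.

**Regression learners.** The *regression oracle* receives any finite list of pairs $(s_i,a_i)$, real targets $y_i$ and weights $w_i\ge0$. It returns the first minimizer over $\mathcal F$ of
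$$\sum_iw_i\big(f(s_i,a_i)-y_i\big)^2,$$
as a function on all of $\mathcal S\times\mathcal A$. The pairs need not occur in $\mathcal D$.

A *regression learner* knows $\mathcal S,\mathcal A,\gamma,\lambda,R,d_0,\mu$ and $\mathcal D$, and accesses $\mathcal F$ only through adaptive calls to the oracle. It may randomize, use unlimited computation, and output any policy, including a history-dependent one. This covers FQI and fitted policy iteration with any regularization of the policy, any averaging of targets and any reweighting of the data.

## 3 Fitted Q-Iteration with Softmax Aggregation

Define the empirical loss
$$\mathcal L_{\mathcal D}(g;f)=\frac1n\sum_{(s,a,r,s')\in\mathcal D}\big(g(s,a)-r-\gamma V_f(s')\big)^2 .$$
The algorithm starts from any $f_0\in\mathcal F$ and runs $2N$ steps of soft FQI:
$$f_k\in\arg\min_{g\in\mathcal F}\mathcal L_{\mathcal D}(g;f_{k-1}).$$
It then outputs the stationary policy $\hat\pi=\pi_{\hat Q}$, where
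$$\hat Q=\mathsf M_k\big[f_k-2\gamma^kV_{\lambda,\max}\big],\qquad \mathsf M_k[z_k]=\lambda\ln\Big(\frac1{2N+1}\sum_{k=0}^{2N}e^{z_k/\lambda}\Big),\tag{1}$$
and $\mathsf M$ is applied pointwise.

The aggregation uses the same temperature as the Bellman operator. The soft maximum over iterates then commutes with the soft maximum over actions, which gives the following property.

**Lemma 1 (Aggregation).** For any functions $g_0,\dots,g_{2N}$ and $g=\mathsf M_k[g_k]$, we have $V_g=\mathsf M_k[V_{g_k}]$ and $\mathsf M_k[\mathcal Tg_k]\le\mathcal Tg$.

Each iterate is nearly the backup of the previous one. Lemma 1 therefore gives $\hat Q\le\mathcal T\hat Q$ up to regression errors, even if the iterates never converge.

Maxima of value functions are used in monotone value iteration (Sidford et al., 2018) and generalized policy improvement (Barreto et al., 2017). Soft maxima are used in the composition of control laws (Todorov, 2009). We apply these ideas to iterates whose errors are controlled only in mean square.

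## 4 Analysis

We use one measure of distribution shift and two measures of approximation error.

**Assumption 1 (Concentrability).** $C_2=\sup_\pi\|d^\pi/\mu\|_{2,\mu}^2<\infty$, where $\pi$ ranges over stationary policies.

**Assumption 2 (Approximate completeness).** The inherent Bellman error is $\epsilon_{\rm cl}=\max_{f\in\mathcal F}\min_{g\in\mathcal F}\|g-\mathcal Tf\|_{2,\mu}$.

**Assumption 3 (Approximate realizability).** The smallest residual in the class is $\epsilon_{\rm re}=\min_{f\in\mathcal F}\|f-\mathcal Tf\|_{2,\mu}$.

The next lemma is the telescoping identity of Xie and Jiang (2020) and Touati and Vincent (2020), in our notation.

**Lemma 2 (Telescoping).** For every $f$ and every stationary $\pi$,
$$\mathbb E_{d_0}V_f-J_\lambda(\pi)\ge H\,\mathbb E_{d^\pi}[f-\mathcal Tf],$$
with equality when $\pi=\pi_f$.

Our benchmark is SBEED run on the pairs $(V_f,\pi_f)$, with helper functions $g-\lambda\ln\pi_f$ for $g\in\mathcal F$. It outputs $\pi_{\hat f}$, where $\hat f$ minimizes $\mathcal L_{\mathcal D}(f;f)-\min_{g\in\mathcal F}\mathcal L_{\mathcal D}(g;f)$ over $\mathcal F$. At $\lambda=0$ this objective is that of MSBO. Put
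$$\iota=\frac{6V_{\lambda,\max}^2\ln(2|\mathcal F|^2/\delta)}n.$$
The known analysis, recalled in Appendix D, gives with probability at least $1-\delta$
$$J^\star-J(\pi_{\hat f})\le\lambda H\ln|\mathcal A|+2H\sqrt{C_2\,(3\epsilon_{\rm re}^2+3\epsilon_{\rm cl}^2+8\iota)}.\tag{2}$$

For the aggregated policy we have the following error propagation bound.

**Lemma 3 (Suboptimality).** Suppose $\gamma^N\le1/2$ and $\|f_k-\mathcal Tf_{k-1}\|_{2,\mu}\le\varepsilon$ for $1\le k\le2N$. Then, for every stationary $\pi$,
$$J_\lambda(\pi)-J_\lambda(\hat\pi)\le H\varepsilon\Big(2\Big\|\frac{d^\pi}\mu\Big\|_{2,\mu}+\sqrt{2N}\,\Big\|\frac{d^{\hat\pi}}\mu\Big\|_{2,\mu}\Big)+3\gamma^NV_{\lambda,\max}+\lambda\ln3 .$$

**Theorem 1 (Performance guarantee).** Let $n\ge3$ and $N=\lceil H\ln n\rceil$. With probability at least $1-\delta$,
$$J^\star-J(\hat\pi)\le\lambda H\ln(3|\mathcal A|)+O\left(H^{3/2}\sqrt{C_2\ln n}\,\Big(\epsilon_{\rm cl}+V_{\lambda,\max}\sqrt{\tfrac{\ln(2|\mathcal F|/\delta)}n}\Big)\right).$$

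The next two theorems show that $H^{3/2}$ is optimal for both the statistical term and the approximation term. Below, $c_0>0$ is a small absolute constant and $c_1$ is a large one.

**Theorem 2 (Lower bound for regression).** Let $H,C\ge c_1$, $n\ge1$ and $\kappa\in(0,1]$, and let $L\ge c_1\ln(H/\kappa)$ be an integer. Put
$$\Delta=c_0V_{\max}\min\Big\{1,\;H^{3/2}\sqrt{CL/n}\Big\},$$
and fix any temperature $0\le\lambda\le\Delta/(H\ln(H/\kappa))$. For every regression learner that makes at most $e^{L/2}$ oracle calls, there are an MDP with at most $c_1$ actions, a distribution $\mu$ and a class $\mathcal F$ such that:

1. $d^\pi\le C\mu$ for every policy $\pi$, so $C_2\le C$;
2. $\epsilon_{\rm cl},\epsilon_{\rm re}\le\kappa R_{\max}$ and $\ln|\mathcal F|\le c_1L\ln(nHL/\kappa)$;
3. the learner's output satisfies $\mathbb E[J^\star-J(\hat\pi)]\ge\Delta$.

The parameter $\kappa$ enters only through logarithms, so the approximation errors can be made negligible. At temperatures above the stated range, the bias term in (2) is already of order $\Delta$, up to a logarithm.

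**Theorem 3 (Lower bound for the inherent Bellman error).** Let $\lambda=0$, $H,C\ge c_1$, $n\ge1$ and $0<\varepsilon\le R_{\max}$. There are a class $\mathcal F$ with $\ln|\mathcal F|\le c_1\ln(2nV_{\max}/\varepsilon)$, a distribution $\mu$ and a family of MDPs, each with $C_2\le C$ and $\epsilon_{\rm cl}\le\varepsilon$, with the following property. Every algorithm, even one given $\mathcal F$ explicitly, has on some member of the family
$$\mathbb E[J^\star-J(\hat\pi)]\ge c_0\min\big\{V_{\max},\;H^{3/2}\sqrt C\,\varepsilon\big\}.$$

In particular, the term $\epsilon_{\rm re}$ cannot be dropped from (2).

Taking $\delta=\kappa=1/n$ in (2) and Theorems 1 and 2 gives the sample complexities.

**Theorem 4 (Sample complexity).** Let $H,C\ge c_1$ and $\epsilon<c_0$. Consider problems with $C_2\le C$, $\ln|\mathcal F|\le\Lambda$ and $\epsilon_{\rm cl},\epsilon_{\rm re}\le R_{\max}/n$. Assume that $\lambda\le\epsilon R_{\max}/(c_1\ln(nH|\mathcal A|))$ and that $\Lambda$ exceeds a sufficiently large multiple of $\ln^2(nH)$. To reach expected suboptimality $\epsilon V_{\max}$:

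- $\tilde O(CH^2\Lambda/\epsilon^2)$ transitions suffice for SBEED;
- $\tilde O(CH^3\Lambda/\epsilon^2)$ transitions and $\tilde O(H)$ oracle calls suffice for algorithm (1);
- every regression learner needs $\tilde\Omega(CH^3\Lambda/\epsilon^2)$ transitions or $\exp(\tilde\Omega(\Lambda))$ oracle calls.

**Idea of the lower bound.** A chain of length $h\approx H/2$ gives each of its positions a $1/h$ share of its data. At a single position, an error $\sqrt H$ times larger than the statistical resolution therefore goes unnoticed. If this error moves one position per backup, it builds a wave whose height is $H^{3/2}$ times the resolution.

A waiting state in front of the chain catches every wave and is permanently overvalued. Its inflated value masks the decision that matters.

A complete class must also contain the exact backups, which lose the wave and reveal the right decision. We hide all of them from the oracle. Each exact backup carries random signs that the data barely reveal. We add a small family of decoys with the same mean and a smaller variance, so that some decoy fits any given query at least as well. In a decoy, one action is raised so that the maximum over actions continues the wave. A squared loss treats state-action pairs separately and cannot detect this change, whereas the Bellman residual can.

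**Comparison with prior analyses of fitted methods.** Non-stationary policies reduce error propagation to one factor of $H$ (Scherrer and Lesner, 2012). With mean-square errors, this uses concentrability at each individual time step. The per-step coefficient can be $H$ times the occupancy-based one (Xie and Jiang, 2020), which already suggests an $H^{3/2}$ bound for non-stationary policies.

Lemma 3 attains that bound with a stationary policy and involves only two stationary occupancies. Theorem 2 shows that the loss is unavoidable. Its instances have a per-step coefficient of order $CH$.

Vieillard et al. (2020) obtain linear error propagation for KL-regularized value iteration. Their analysis needs accurate backups under policies other than $\pi_f$, which Assumption 2 does not provide.

**Comparison with other lower bounds.** The preprint arXiv:2612.22753 gives horizon lower bounds that match existing offline guarantees under realizability, completeness and concentrability. Theorem 2 is of a different kind, since it exceeds the guarantee (2) on the same instances. Obstacles to oracle efficiency are known for online exploration (Dann et al., 2018; Golowich et al., 2024), whereas our setting involves no exploration. Our use of unreachable states in the support of $\mu$ to conceal a bit comes from Foster et al. (2022).

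**Comparison with other uses of regularization.** Regularization gives faster rates for the regularized objective (Liu, 2026), and it permits learning under partial coverage (Liu, Snyder and Wei, 2026). Our results concern the original objective under all-policy coverage, as in the question of Touati and Vincent (2020).

## 5 Conclusion and Future Work

Replacing the minimax problem of SBEED by least-squares regression costs one factor of the horizon in sample size. Aggregating the iterates of FQI attains this limit, and regularization does not move it.

The lower bound uses a data distribution that no policy generates, and it concerns an oracle for the class of action-value functions. It remains open whether the gap persists for trajectory data, for convex classes, or with separate oracles for state values and policies.

## References

- Antos, A., Szepesvári, C., and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
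- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- *Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation* (2026). arXiv:2612.22753.
- Dai, B., et al. (2018). SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*.
- Dann, C., et al. (2018). On oracle-efficient PAC RL with rich observations. *NeurIPS*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
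- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the AMS*.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Todorov, E. (2009). Compositionality of optimal control laws. *NeurIPS*.
- Touati, A. and Vincent, P. (2020). Sharp analysis of smoothed Bellman error embedding. arXiv:2007.03749.
- Vieillard, N., et al. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
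- Xie, T. and Jiang, N. (2020). $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.

## A Outline

1. Appendix B lists the notation of the lower bounds.
2. Appendix C proves Lemmas 1–3.
3. Appendix D proves Theorem 1 and the benchmark (2).
4. Appendix E proves Theorem 2.
5. Appendix F proves Theorem 3.
6. Appendix G proves the two technical lemmas.

## B Notations

| Symbol | Meaning |
|---|---|
| $x$, $h$ | error injected per backup, length of the chain |
| $Y$, $B$ | scale of the decision, scale of the large values |
| $b$ | the secret bit that determines the best first action |
| $M$, $m$ | number of blocks, number of duplicates of an action |
| $\mathsf T$, $v_k$ | backup on the skeleton, and its perturbed iterates |
| $\Psi_k$, $\Phi_v$ | masked and exact profiles of state values |
| $\mathcal F_0\subset\mathcal F$ | the part of the class that depends on no secret |

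## C Proofs of Lemmas 1–3

**Proof of Lemma 1.** Exchanging the sums over $a$ and $k$ gives $V_g=\mathsf M_k[V_{g_k}]$. The map $\mathsf M$ is convex, commutes with adding a constant, and vanishes at $0$. In particular $\mathsf M[\gamma z]\le\gamma\mathsf M[z]$. By Jensen's inequality,
$$\mathsf M_k[\mathcal Tg_k]=R+\mathsf M_k[\gamma PV_{g_k}]\le R+\gamma P\,\mathsf M_k[V_{g_k}]=\mathcal Tg.\qquad\blacksquare$$

**Proof of Lemma 2.** Summing over time gives $\mathbb E_{d_0}V_f=H\,\mathbb E_{d^\pi}[V_f-\gamma PV_f]$ and $J_\lambda(\pi)=H\,\mathbb E_{d^\pi}[R-\lambda\ln\pi]$. Subtract, and use
$$V_f(s)\ge\mathbb E_{a\sim\pi}[f(s,a)-\lambda\ln\pi(a\mid s)],\tag{3}$$
which is an equality for $\pi=\pi_f$. $\blacksquare$

**Proof of Lemma 3.** Write $V=V_{\lambda,\max}$, $e_k=f_k-\mathcal Tf_{k-1}$ and $g_k=f_k-2\gamma^kV$. Then $g_k=\mathcal Tg_{k-1}+e_k$ for $k\ge1$, and
$$g_0\le-V\le-2\gamma^{2N+1}V\le\mathcal Tg_{2N}.$$
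Since $\mathsf M$ is monotone and symmetric, Lemma 1 gives $\hat Q\le\mathcal T\hat Q+\max_k|e_k|$. The last function has norm at most $\sqrt{2N}\varepsilon$. By Lemma 2 and Cauchy–Schwarz,
$$\mathbb E_{d_0}V_{\hat Q}-J_\lambda(\hat\pi)\le H\sqrt{2N}\,\varepsilon\,\|d^{\hat\pi}/\mu\|_{2,\mu}.\tag{4}$$

For $N<k\le2N$, apply (3) to $f_k,\dots,f_{k-N+1}$ in turn and use $V_{f_{k-N}}\ge0$. This gives
$$\mathbb E_{d_0}V_{f_k}\ge J_\lambda(\pi)-\gamma^NV-\sum_{t<N}\gamma^t\,\mathbb E_{d^\pi_t}|e_{k-t}|.$$
For each $t<N$, the average of $|e_{k-t}|$ over these $k$ is at most $\bar e=\frac1N\sum_{l=1}^{2N}|e_l|$. This function does not depend on $t$, and $\|\bar e\|_{2,\mu}\le2\varepsilon$.

Dropping the terms $k\le N$ from $\mathsf M$ and applying Jensen's inequality gives $V_{\hat Q}\ge\frac1N\sum_{k>N}V_{g_k}-\lambda\ln3$. Therefore
$$\mathbb E_{d_0}V_{\hat Q}\ge J_\lambda(\pi)-3\gamma^NV-\lambda\ln3-2H\varepsilon\|d^\pi/\mu\|_{2,\mu}.$$
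Combining this with (4) proves the lemma. $\blacksquare$

## D Proof of Theorem 1

Let $Z(g,f)=\mathcal L_{\mathcal D}(g;f)-\mathcal L_{\mathcal D}(\mathcal Tf;f)$, and work on the event of Lemma 6. For every $f\in\mathcal F$,
$$-\iota\le\min_{g\in\mathcal F}Z(g,f)\le\tfrac32\epsilon_{\rm cl}^2+\iota .$$
Hence $\|f_k-\mathcal Tf_{k-1}\|_{2,\mu}^2\le3\epsilon_{\rm cl}^2+4\iota$. Apply Lemma 3 with an optimal policy $\pi$. The theorem follows from $\gamma^N\le1/n$ and $0\le J_\lambda-J\le\lambda H\ln|\mathcal A|$. $\blacksquare$

For (2), the objective of SBEED is $Z(f,f)-\min_gZ(g,f)$. Its minimum is at most $\frac32\epsilon_{\rm re}^2+2\iota$. Its value at $\hat f$ is at least $\frac12\|\hat f-\mathcal T\hat f\|^2_{2,\mu}-\frac32\epsilon_{\rm cl}^2-2\iota$. Now apply Lemma 2 to an optimal policy and to $\pi_{\hat f}$.

## E Proof of Theorem 2

### E.1 Normalization and constants

By scaling, take $R_{\max}=2$. The actions are
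$$a=(\sigma,\alpha,j)\in\{\pm1\}\times\{1,2\}\times[m],\qquad m=1100.$$
The index $j$ has no effect on the MDP.

We subtract $1$ from all rewards and $\lambda\ln(2m)$ from the soft maximum. So, in Appendices E and F, rewards lie in $[-1,1]$ and
$$V_f(s)=\lambda\ln\Big(\frac1{2m}\sum_ae^{f(s,a)/\lambda}\Big).$$
Adding $H(1+\gamma\lambda\ln(2m))$ to every function undoes this change and preserves all residuals and regression problems. It maps functions bounded by $H$ in absolute value into $[0,V_{\lambda,\max}]$.

Set
$$x=\frac{720\Delta}H,\quad h=\Big\lfloor \frac H2\Big\rfloor,\quad Y=\frac{hx}{40},\quad B=\frac H{20},\quad\vartheta=\frac{2x}{\gamma B},\quad\eta=\frac\kappa{10},\quad\nu=\frac{36m}C .$$
Let $L_0=45000L$. Let $M$ be the least power of two that is at least $\max\{30n^2,\,L_0(4H/\eta)^2\}$.

The choice of $c_0,c_1$ ensures $H\ge100$, $x\le1/100$ and $\nu\le1/5$. Together with $\lambda\le x/(720\ln(H/\kappa))$, this gives
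$$x\le Y,\quad 3Y\le2x(H-1),\quad 2xH\le0.4B,\quad\vartheta\le\tfrac1{40},\quad\lambda\ln(2m)\le x,\quad2\lambda e^{-x/\lambda}\le\eta .$$
The last inequality has a consequence that we use repeatedly.

**(D)** Suppose that restricting the sum in $V_f(s)$ to some set of actions gives the value $v$, and that $f(s,a)\le v-x$ for all other actions. Then $v\le V_f(s)\le v+\eta$.

### E.2 The skeleton and the wave

The skeleton has positions $\mathcal Z=\{+,-,W,0,1,\dots,h\}$ and two choices $\alpha\in\{1,2\}$. A choice either moves with zero reward, or *pays* an amount and stops.

- At $\pm$, choice 1 moves to $W$ and choice 2 pays $(2\pm1)Y$.
- At $W$, choice 1 stays and choice 2 moves to $h$.
- At $p\in[h]$, both choices move to $p-1$.
- At $0$, both choices pay $0$.

For $v\in\mathbb R^{\mathcal Z}$, let $q_v(z,\alpha)$ be the payment, or $\gamma v(z')$ if the choice moves to $z'$. Define
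$$\mathsf Tv(z)=\lambda\ln\Big(\frac12\sum_\alpha e^{q_v(z,\alpha)/\lambda}\Big).$$
This is a $\gamma$-contraction that maps $[0,2xH]^{\mathcal Z}$ into $[0,2xH-2x]^{\mathcal Z}$. Let $v^\star$ be its fixed point. Define the perturbed iterates
$$v_0\equiv2xH,\qquad v_{k+1}=\mathsf Tv_k+x\mathbf 1_{p_k},\qquad p_k=1+(k\bmod h).$$

**Lemma 4 (Masking).** For all $k$, we have $v_k\in[0,2xH]^{\mathcal Z}$ and $|v_k(+)-v_k(-)|\le\eta$.

*Proof.* The range follows by induction. The perturbation moves up the chain together with the backup. So for every positive multiple $k$ of $h$,
$$v_k(h)\ge x\sum_{t<h}\gamma^t\ge hx/2,$$
where we used $\gamma^h\ge1/2$. The bound $v_k(h)\ge hx/2$ also holds for $k=0$.

Since $\mathsf Tv\ge\max_\alpha q_v-\lambda$, for such $k$ and $1\le t\le h$ we get
$$v_{k+t}(W)\ge\gamma^thx/2-t\lambda\ge hx/5.$$
Thus $\gamma v_k(W)\ge4Y$ for every $k\ge0$. At both $+$ and $-$, choice 1 then beats choice 2 by at least $Y\ge x$. So both $v_{k+1}(+)$ and $v_{k+1}(-)$ lie in $\gamma v_k(W)-\lambda\ln2+[0,\eta]$. $\blacksquare$

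### E.3 The MDP

The *secrets* are independent and uniform. They consist of a bit $b\in\{\pm1\}$ and, for each $i\in[M]$, an index $\rho_i\in[3]$ and signs $\rho'_i,\chi_i,\xi_i,\xi_{i,1},\dots,\xi_{i,h}$. All rewards not specified below are zero.

**Sinks.** The states $\top$ and $\bot$ are absorbing. Actions with $\sigma=+1$ have reward $1/2$ at $\top$ and $-1/2$ at $\bot$. The other actions have reward smaller by $2x$.

For $|y|\le H/4$, "pay $y$" means moving to $\top$ with probability $\frac12+\frac y{\gamma H}$ and to $\bot$ otherwise. When the sinks have values $\pm H/2$, the backup of such an action is $y$.

**Copies.** Block $i\in[M]$ has three copies $(i,t)$, $t\in[3]$. The copy with $t=\rho_i$ is *real*, and the other two are *ghosts*. Each copy has a *covered* state for each $z\in\mathcal Z$. It also has *uncovered* states $o$, $*_{+1}$, $*_{-1}$ and $u_p^\pm$ for $p\in[h]$. Transitions from a copy stay in that copy or go to a sink.

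At a covered state, the actions with $\sigma=+1$ are *main* actions and follow the skeleton. The others are *probes*, of two kinds.

- The actions $(-1,2,j)$ at $p\in[h]$ are *weak probes*, with reward $-2x$. In a real copy they move to $p-1$. In a ghost they move to $p-1$ with probability $\frac12$, and to $u_p^\pm$ with probability $(1\pm\vartheta\xi_{i,p})/4$.
- All other probes are *strong*. In a real copy they pay $-\gamma B$. In a ghost they do so with probability $\frac12$, and otherwise move to $o$.

At an uncovered state, the main actions are those with $\sigma=\chi_i$, and the others pay $-5B$. The main actions at $o$ pay $(\xi_i-1)B$. Those at $u_p^\pm$ imitate the main actions at position $p-1$. Those at $*_e$ imitate the main actions at position $eb\in\{+,-\}$.

**Start and gates.** The initial state is $s_0$. The gates are the states $(e,i,t)$ with side $e\in\{\pm1\}$, index $i\in[M]$ and $t\in\{\pm1\}$. From $s_0$, action $(\sigma,\alpha,j)$ moves to $(\sigma,i,\rho_i')$ with $i$ uniform. At a gate all actions agree.

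- If $t=\rho'_i$, the next state is in the real copy of a uniform block. It is position $eb$ with probability $\frac58$ and position $-eb$ with probability $\frac38$.
- Otherwise the next state is in a uniform copy. It is $eb$, $-eb$ or $*_e$ with probabilities $\frac18$, $\frac38$ and $\frac12$.

**Data distribution.** Consider five groups of states: $s_0$; the gates; the sinks; the covered states at $+,-,W$; and the covered states at $0,\dots,h$. The distribution $\mu$ spreads mass $\nu$ uniformly over the state-action pairs of each group, and puts the remaining mass on the sinks. None of $\mu$, $R$ and $d_0$ depends on the secrets.

No policy reaches a ghost or an uncovered state. Each gate and each copy is entered with probability at most $1/M$. A chain state is visited at most once, so its occupancy is at most $1/(MH)$.

The five groups have $1$, $4M$, $2$, $9M$ and $3M(h+1)$ states, with $4m$ actions each. Hence $d^\pi/\mu\le36m/\nu=C$ for every policy. This proves claim 1.

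### E.4 The function class

A *profile* is a function on the states of the copies. A *table* is a function on their state-action pairs. For a profile $\psi$, let $\mathcal B\psi$ be the table $R+\gamma P\psi$, computed with sink values $\pm H/2$. We use two kinds of profiles.

| | covered $z$ | $o$ | $*_e$ | $u_p^\pm$ |
|---|---|---|---|---|
| $\Psi_k$ | $v_k(z)$ | $-B$ | $v_k(+)$ | $v_k(p-1)\pm B\mathbf 1\{p=p_k\}$ |
| $\Phi_v$ | $v(z)$ | $(\xi_i-1)B$ | $v(eb)$ | $v(p-1)$ |

Their backups are as follows, with $v=v_k$ in the middle column.

| Action | $\mathcal B\Psi_k$ | $\mathcal B\Phi_v$ |
|---|---|---|
| main, at or imitating $z$ | $q_v(z,\alpha)$ | $q_v(z,\alpha)$ |
| weak probe at $p$ | $\gamma v(p-1)-2x+x\xi_{i,p}\mathbf 1\{\text{ghost},\,p=p_k\}$ | $\gamma v(p-1)-2x$ |
| strong probe | $-\gamma B$ | $-\gamma B+\frac{\gamma B}2\xi_i\mathbf 1\{\text{ghost}\}$ |
| main at $o$ | $(\xi_i-1)B$ | $(\xi_i-1)B$ |
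| non-main at an uncovered state | $-5B$ | $-5B$ |

By (D), for all $k$ and all $v\in[0,2xH]^{\mathcal Z}$,
$$\|V_{\mathcal B\Psi_k}-\Phi_{\mathsf Tv_k}\|_\infty\le\eta,\qquad\|V_{\mathcal B\Phi_v}-\Phi_{\mathsf Tv}\|_\infty\le\eta.\tag{5}$$

**Hidden tables.** Let $K=\lceil H\ln(H/\eta)\rceil$. The hidden tables are

- $\mathcal B\Psi_k$ for $0\le k<K+h$;
- $\mathcal B\Phi_v$ for $v=\mathsf T^lv_k$, with $0\le k<K+h$ and $1\le l\le K$;
- $\mathcal B\Phi_{v^\star}$.

Their number is polynomial in $H/\kappa$. By contraction and the periodicity of $p_k$,
$$\|\mathsf T^{K+1}v_k-v^\star\|_\infty\le\eta,\qquad\|\Psi_{K+h}-\Psi_K\|_\infty\le\eta.\tag{6}$$

**Decoys.** Fix one of these hidden tables and a value of $b$. Let $\Gamma$ be the set of state-action pairs of a block. Write the restriction of the table to block $i$ as $\bar g+X_i$, where $\bar g\in\mathbb R^\Gamma$ is its mean over the secrets of that block.

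The vector $X_i$ depends on $\rho_i,\chi_i,\xi_i$ and at most one $\xi_{i,p}$. So it takes values in a fixed set $\mathcal X$ of size at most $24$. For $\omega\in\Gamma$, put $\zeta_\omega=\max_{X\in\mathcal X}|X_\omega|$.

The *target* profile is $\psi=\Psi_{k+1}$ for the table $\mathcal B\Psi_k$, and $\psi=\Psi_0$ for the tables $\mathcal B\Phi_v$. We designate one group of $m$ duplicate actions at each of the following states. On that group, put
$$\tau_s=\psi(s)+\lambda\ln(2m)-\bar g(s,a)\ge0.$$

| State | Group | $\bar g$ | $\zeta$ | $\tau_s$ at most |
|---|---|---|---|---|
| $p_k$, for $\mathcal B\Psi_k$ | $(-1,2,\cdot)$ | $\psi(s)-3x$ | $x$ | $4x$ |
| every covered state, for $\mathcal B\Phi_v$ | $(-1,1,\cdot)$ | $-\gamma B$ | $\gamma B/2$ | $1.5B$ |
| $o$, in both cases | $(+1,1,\cdot)$ | $-3B$ | $3B$ | $3B$ |
| other uncovered states, in both cases | $(+1,1,\cdot)$ | $(q_v-5B)/2$ | $(q_v+5B)/2$ | $4B$ |

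In every row, $\tau_s\le4\zeta$.

For $j\in[m]$ and $X\in\pm\mathcal X$, define $U(j,X)\in\mathbb R^\Gamma$ in two steps.

1. Take $X/9$, and set to zero the entries whose action has duplicate index $j$.
2. In each designated group, add $\tau_s$ to the action with index $j$, and subtract $\tau_s/(m-1)$ from each of the others.

Averaging over $j$ gives
$$\frac1m\sum_jU(j,X)=\frac{m-1}{9m}X,\qquad\frac1m\sum_jU(j,X)_\omega^2\le\Big(\frac2{81}+\frac{32}{m-1}\Big)\zeta_\omega^2\le\frac{\zeta_\omega^2}{18}.$$
Lemma 7 therefore supplies a set $\mathcal U$. The *decoys* of the hidden table are the tables $(\bar g+U_i)_{i\in[M]}$ with $U\in\mathcal U$. In a decoy, every block has the form $\bar g+U(j,X)$, apart from at most $L_0$ *exceptional* blocks.

Consider a non-exceptional block. At a state with a designated group, the raised action has value $\psi(s)+\lambda\ln(2m)$. Every other action has value at most $\psi(s)-x$, for the following reasons.

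- At $p_k$, in the case of $\mathcal B\Psi_k$, main actions have value $\psi(s)-x$ and the other probes are lower.
- At covered states, in the case of $\mathcal B\Phi_v$, the other values are at most $2xH-2x$, while $\psi(s)=2xH$.
- At uncovered states, the other values are at most $\bar g+\zeta/9\le-2B$, while $\psi(s)\ge-B$.

At a state $z$ with no designated group, the decoy equals $\mathcal B\Psi_k$, and $\mathsf Tv_k(z)=v_{k+1}(z)$. So by (D), every decoy $g$ satisfies
$$|V_g-\psi|\le\eta\quad\text{outside its exceptional blocks.}\tag{7}$$

**The class.** We extend a table to all state-action pairs as follows. At the sinks, use $\pm H/2$ for $\sigma=+1$ and $\pm H/2-2x$ for $\sigma=-1$. At $s_0$, use one value for each $\sigma$. At the gates, use one value for each side. These four values range freely over an $\eta$-net of $[-H,H]$.

Let $\mathcal F_0$ consist of all extensions of all decoys, for every hidden table and for *both* values of $b$. It does not depend on the secrets. Let $\mathcal F$ list $\mathcal F_0$ first, in a fixed order, followed by all extensions of the hidden tables of the true MDP.

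All these functions are bounded by $H$ in absolute value. By Lemma 7, $\ln|\mathcal F|\le c_1L\ln(nHL/\kappa)$.

### E.5 Approximation errors

Let $f\in\mathcal F$. At the sinks and at $s_0$, the function $\mathcal Tf$ is within $\eta$ of the permitted values.

Suppose that $f$ extends a hidden table. By (5), $V_f$ is within $\eta$ of some $\Phi_v$. By (6), $\mathcal Tf$ is within $2\eta$ of a hidden table on the copies. Since $\Phi_v(*_e)=v(eb)$, at both kinds of gate $\mathcal Tf$ is within $\eta$ of
$$\gamma\big(\tfrac58v(eb)+\tfrac38v(-eb)\big),$$
which depends only on the side.

Suppose that $f$ extends a decoy with target $\Psi_k$. By (6) and (7), $\mathcal Tf$ is within $2\eta$ of a hidden table on the non-exceptional blocks. The exceptional blocks have $\mu$-mass at most $L_0/M$, and the error there is at most $4H$. They contribute at most $\eta$ to the norm.

At a gate, $\mathcal Tf$ is $\gamma$ times an average of $V_f$ over states $+$, $-$ and $*_e$ of a uniform block. By Lemma 4 and (7), it is within $2\eta+4HL_0/M\le3\eta$ of $\gamma v_k(+)$.

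After rounding to the net, we obtain $\epsilon_{\rm cl}\le5\eta$. By (5), a suitable extension of $\mathcal B\Phi_{v^\star}$ has residual at most $2\eta$ everywhere, so $\epsilon_{\rm re}\le2\eta$. This proves claim 2.

### E.6 What the data reveal

Through its two states, a sample touches at most one gate index and at most one block. Each touched index is uniform on $[M]$. Let $\mathcal E$ be the event that no gate index and no block is touched by two samples. Then $\Pr(\mathcal E^c)\le n^2/M\le1/30$.

**Lemma 5 (Posterior).** Given any dataset in $\mathcal E$, the bit $b$ is uniform. Given also $b$, the secrets of different blocks are independent, and:

1. every copy is a ghost with probability at least $1/9$;
2. $\chi_i$ and $\xi_i$ are uniform and independent of everything else;
3. $\xi_{i,p}$ is independent of $\rho_i$, and has mean $\pm\vartheta$ if a sample moves to $u_p^\pm$ in block $i$, and mean $0$ otherwise.

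*Proof.* Fix $b$. The likelihood is a product over samples. On $\mathcal E$, the secrets of each gate index and of each block occur in at most one factor. This gives independence across blocks. It also shows that the probability of the dataset is the product of the marginal probabilities of its samples.

Only samples starting at gates involve $b$. After averaging over the other secrets, a gate moves to a uniform copy, at $+$, $-$ or $*_e$ with probabilities $\frac38$, $\frac38$ and $\frac14$. This law does not depend on $b$, so $b$ remains uniform.

For claim 1, suppose a sample touches copy $(i,t)$. Compare its likelihood under $\rho_i=t$ with its likelihood under either other value of $\rho_i$; the two other values give the same likelihood.

- If the sample starts in the copy, the ratio is $0$, $1$ or $2$.
- If it arrives from a gate, the ratio is $16$ at $eb$, $4$ at $-eb$ and $1$ at $*_e$.

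So no value of $\rho_i$ has posterior probability above $16/18$.

Claim 2 holds because $\chi_i$ and $\xi_i$ affect only transitions out of uncovered states. For claim 3, the only factor involving $\xi_{i,p}$ is $\mathbf 1\{\rho_i\ne t\}(1\pm\vartheta\xi_{i,p})/4$. $\blacksquare$

Let $n_p$ be the number of samples that start at position $p\in[h]$. It is binomial with mean at most $n\nu/h$. Markov's inequality for $e^{n_p}$ gives
$$\Pr(n_p>2n\nu/h+L)\le e^{-L}.$$
Let $\mathcal E'$ be the event that no $n_p$ exceeds this bound. Then $\Pr(\mathcal E'^c)\le he^{-L}\le1/30$.

We have $\vartheta\le41x/H$ and $x\le1440c_0H^{3/2}\sqrt{CL/n}$. So on $\mathcal E'$, for small enough $c_0$,
$$\vartheta^2n_p\le O\Big(\frac{x^2n}{CH^3}\Big)+\vartheta^2L\le L\qquad\text{for all }p.\tag{8}$$

Fix $b$, a dataset in $\mathcal E\cap\mathcal E'$, and a hidden table. We check that the vectors $X_i$ satisfy the hypotheses of Lemma 7 under the posterior. They are independent by Lemma 5.

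We have $\mathbb EX_{i,\omega}^2\ge\zeta_\omega^2/9$. For probes this follows from claim 1 of Lemma 5. At $o$, we have $|X_{i,\omega}|\ge B=\zeta_\omega/3$. At the other uncovered states, $|X_{i,\omega}|=\zeta_\omega$.

For $\mathcal B\Phi_v$, all the means $\mathbb EX_i$ vanish. For $\mathcal B\Psi_k$,
$$\mathbb EX_i=\vartheta_i\,\mathbb E[X_i\mid\xi_{i,p_k}=1],\qquad\vartheta_i=\mathbb E\xi_{i,p_k}.$$
Here $|\vartheta_i|\le1/40$, and $\sum_i\vartheta_i^2\le L$ by (8).

### E.7 Bound on the suboptimality

Define the *ideal run* by giving the learner the oracle for $\mathcal F_0$. Its queries and its output depend only on the dataset and on the learner's own randomness.

The regression loss is a sum over state-action pairs, and the four free values are chosen independently of the table. So the oracles for $\mathcal F$ and $\mathcal F_0$ agree on a query unless some hidden table has strictly smaller loss than every decoy.

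Condition on $b$, on the learner's randomness, and on a dataset in $\mathcal E\cap\mathcal E'$. The queries of the ideal run are now fixed. As a function of the deviation from $\bar g$, each loss has the form required by Lemma 7, up to a constant. So for each query and each hidden table, the table beats all its decoys with probability at most $2e^{-L}$.

There are at most $e^{L/2}$ queries, the number of hidden tables is polynomial in $H/\kappa$, and $L\ge c_1\ln(H/\kappa)$. By a union bound, the true run and the ideal run coincide except with probability $1/30$.

By Lemma 5, on $\mathcal E$ the output of the ideal run is independent of $b$. Averaged over everything, the true output therefore chooses $\sigma=-b$ at $s_0$ with probability at least
$$\tfrac12\big(1-\tfrac1{30}\big)-\tfrac2{30}>0.4.$$

In the unregularized MDP, the optimal value of a real copy is $0$ at $W$ and $(2\pm1)Y$ at $\pm$. Hence
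$$Q^\star\big(s_0,(\sigma,\alpha,j)\big)=\gamma^2Y\big(2+\sigma b/4\big).$$
The expected suboptimality is at least
$$0.4\,\gamma^2Y/2\ge Y/6\ge Hx/720=\Delta.$$
Some value of the secrets attains this average, which proves claim 3. $\blacksquare$

## F Proof of Theorem 3

Use the construction of Appendix E with
$$R_{\max}=2,\quad\lambda=0,\quad L=1,\quad\kappa=\varepsilon/2,\quad x=1440c_0\min\{1,\varepsilon\sqrt{CH}/2\},$$
and take the class to be $\mathcal F_0$. The lower bound on $L$ and the relation between $x$ and $n$ were needed only for $\mathcal E'$, for (8) and for the union bound over queries. None of these is used here. We have $\ln|\mathcal F_0|=O(\ln(nH/\kappa))$.

By Section E.5, for $f\in\mathcal F_0$ the function $\mathcal Tf$ is within $\kappa$ in norm of an extension of some $\mathcal B\Psi_k$. Replace that table by any of its decoys.

On the support of $\mu$, this changes only the weak probes at $p_k$. It changes them by at most $5x$, and they have mass at most $\nu/h$. So, for small enough $c_0$,
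$$\epsilon_{\rm cl}\le\kappa+5x\sqrt{\nu/h}\le\varepsilon.$$

The class $\mathcal F_0$ does not depend on the secrets. By Lemma 5, on $\mathcal E$ the output of any algorithm is independent of $b$. As in Section E.7, its expected suboptimality is at least
$$Hx/720=c_0\min\{V_{\max},H^{3/2}\sqrt C\varepsilon\}.\qquad\blacksquare$$

## G Technical Lemmas

**Lemma 6 (Concentration).** With probability at least $1-\delta$, for all $f,g\in\mathcal F$,
$$\tfrac12\|g-\mathcal Tf\|_{2,\mu}^2-\iota\le Z(g,f)\le\tfrac32\|g-\mathcal Tf\|_{2,\mu}^2+\iota .$$

*Proof.* This is the standard argument (Chen and Jiang, 2019). Write $V=V_{\lambda,\max}$, $\bar Z=\|g-\mathcal Tf\|_{2,\mu}^2$ and $u=\ln(2|\mathcal F|^2/\delta)$.

The regression targets lie in $[0,V]$. So each summand of $Z(g,f)$ is bounded by $V^2$, has mean $\bar Z$, and has second moment at most $4V^2\bar Z$. Bernstein's inequality and a union bound give
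$$|Z-\bar Z|\le\sqrt{8V^2\bar Zu/n}+\frac{4V^2u}{3n}\le\frac{\bar Z}2+\iota.\qquad\blacksquare$$

**Lemma 7 (Hiding from least squares).** Let $\mathcal X\subset\mathbb R^\Gamma$ have at most $24$ elements, and put $\zeta_\omega=\max_{X\in\mathcal X}|X_\omega|$. Suppose that vectors $U(j,X)$, for $j\in[m]$ and $X\in\pm\mathcal X$, satisfy
$$\frac1m\sum_jU(j,X)=\theta X,\qquad\frac1m\sum_jU(j,X)^2_\omega\le\frac{\zeta_\omega^2}{18}$$
for a fixed $\theta\ge1/10$. Let $L\ge1$ be an integer, let $L_0=45000L$, and let $M\ge L_0$ be a power of two.

Then there is a set $\mathcal U\subset(\mathbb R^\Gamma)^M$ with $\ln|\mathcal U|=O(L\ln M)$ and the following properties.

1. In each member, at most $L_0$ blocks are exceptional and lie in $\pm\mathcal X\cup\{0\}$. All other blocks have the form $U(j,X)$.
2. Let $X_1,\dots,X_M\in\mathcal X$ be independent, with $\mathbb EX_{i,\omega}^2\ge\zeta_\omega^2/9$ and $\mathbb EX_i\in\vartheta_i\operatorname{conv}\mathcal X$, where $|\vartheta_i|\le1/40$ and $\sum_i\vartheta_i^2\le L$. Let $\phi_i(u)=\sum_\omega(w_{i,\omega}u_\omega^2+\beta_{i,\omega}u_\omega)$ be any fixed losses with $w\ge0$. Then
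$$\Pr\Big(\sum_i\phi_i(X_i)<\min_{U\in\mathcal U}\sum_i\phi_i(U_i)\Big)\le2e^{-L}.$$

*Proof.* **The family.** Fix an $M\times M$ Hadamard matrix. A member of $\mathcal U$ is specified by:

- a set $E$ of $L_0$ blocks, and a vector in $\pm\mathcal X\cup\{0\}$ for each of them;
- a partition of $[M]$ into at most $L_0+1$ intervals;
- for each interval $I$, a vector $X^I\in\pm\mathcal X$ and a row $\varsigma^I$ of the matrix;
- an index $j\in[m]$.

A block $i\in I\setminus E$ receives $U(j,\varsigma_i^IX^I)$. Counting these choices gives the size bound, since $m$ is an absolute constant.

Now fix the losses, and put
$$G_i=\sum_\omega w_{i,\omega}\zeta_\omega^2,\qquad D_i=\max_{X\in\mathcal X}|\langle\beta_i,X\rangle|,\qquad r_i=G_i+D_i .$$
On $\pm\mathcal X\cup\{0\}$, the loss $\phi_i$ ranges over an interval of length at most $2r_i$. Also,
$$\mathbb E\phi_i(X_i)\ge G_i/9-|\vartheta_i|D_i.$$
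Let $E$ contain the $L_0$ blocks with the largest $r_i$, and let $r_*=\min_{i\in E}r_i$. This split into large and small terms follows the treatment of Rademacher sums by Montgomery-Smith (1990).

**Blocks in $E$.** Let $U_i$ minimize $\phi_i$ over $\pm\mathcal X\cup\{0\}$. Then $\phi_i(U_i)\le-(D_i-G_i)_+$. The excess $\phi_i(X_i)-\phi_i(U_i)$ lies in $[0,2r_i]$, and its mean is at least
$$\frac{G_i}9-\frac{D_i}{40}+\frac{D_i-G_i}{15}\ge\frac{r_i}{24}.$$
If $r_*>0$, apply Hoeffding's inequality to the excesses divided by $r_i$. With probability at least $1-e^{-L}$,
$$\sum_{i\in E}\big(\phi_i(X_i)-\phi_i(U_i)\big)\ge r_*\Big(\frac{L_0}{24}-\sqrt{2LL_0}\Big)=1575Lr_*.\tag{9}$$
If $r_*=0$, this inequality is trivial.

**The random vector outside $E$.** Put $G=\sum_{i\notin E}G_i$ and $D^2=\sum_{i\notin E}D_i^2$. Then
$$\Big(\sum_{i\notin E}r_i^2\Big)^{1/2}\le\sqrt{r_*G}+D,\qquad\sum_{i\notin E}|\vartheta_i|D_i\le\sqrt LD.$$
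By Hoeffding's inequality, with probability at least $1-e^{-L}$,
$$\sum_{i\notin E}\phi_i(X_i)\ge\frac G9-\sqrt LD-\sqrt{2L}\big(\sqrt{r_*G}+D\big)\ge\frac G{18}-9Lr_*-3\sqrt LD.\tag{10}$$
The last step uses $\sqrt{2Lr_*G}\le G/18+9Lr_*$.

**The decoy outside $E$.** For an interval $I$, put $D_I^2=\sum_{i\in I\setminus E}D_i^2$. Some $X\in\mathcal X$ satisfies
$$\sum_{i\in I\setminus E}\langle\beta_i,X\rangle^2\ge D_I^2/24.$$
By orthogonality, the left side is the average over the rows $\varsigma$ of $\big(\sum_{i\in I\setminus E}\varsigma_i\langle\beta_i,X\rangle\big)^2$. So we can choose $X^I\in\pm\mathcal X$ and a row $\varsigma^I$ with
$$\sum_{i\in I\setminus E}\varsigma^I_i\langle\beta_i,X^I\rangle\le-D_I/5.$$
Averaging over $j$ shows that some $j$ gives
$$\sum_{i\notin E}\phi_i(U_i)\le\frac G{18}-\frac1{50}\sum_ID_I.\tag{11}$$

It remains to choose the partition.

If $D>\sqrt{L_0}\,r_*$, scan $[M]$ in order and close an interval as soon as $D_I^2\ge D^2/L_0$. This gives at most $L_0+1$ intervals, each with $D_I^2\le2D^2/L_0$. Hence
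$$\sum_ID_I\ge\frac{D^2}{\max_ID_I}\ge D\sqrt{L_0/2}=150\sqrt LD.$$

Otherwise use a single interval, and note that $3\sqrt LD\le637Lr_*$.

In both cases, $\frac1{50}\sum_ID_I\ge3\sqrt LD-637Lr_*$. Combining this with (9), (10) and (11), with probability at least $1-2e^{-L}$,
$$\sum_i\phi_i(X_i)-\sum_i\phi_i(U_i)\ge(1575-9-637)Lr_*\ge0.\qquad\blacksquare$$
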